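\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gain}{gain}

\title{Graph Convolutions and Minimax Mean Estimation\\ in Gaussian Mixtures with Ising Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

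\begin{document}
\maketitle

\begin{abstract}
\noindent The minimax rate for estimating the mean of a high-dimensional two-component Gaussian mixture is known when the hidden labels are independent or form a Markov chain. Its extension to labels that interact along a general graph has been open. We study labels drawn from a zero-field ferromagnetic Ising model on an arbitrary graph with $n$ nodes, at an arbitrary temperature. First, we determine the rate at a fixed success probability, in every dimension $d$ and at every signal strength, up to a factor $\sqrt{\log n}$. For the worst-case rate the factor is $\sqrt{\log d}$. Second, we remove these factors on every tree and on the planar lattice. On the lattice, the worst-case rate is $(d/n)^{1/4}$ above the critical temperature, $(d/n)^{7/16}$ at it, and $(d/n)^{1/2}$ below it. Finally, the lower bound rests on a result that holds for all feature distributions: a node-wise nonlinearity followed by one graph convolution explains, up to a logarithmic factor, as much of the variance of the labels as any estimator.
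\end{abstract}

\section{Introduction}
Suppose that every node $v$ of a graph carries a hidden label $S_v\in\{\pm1\}$, and that we observe $S_v\theta$ in Gaussian noise for an unknown vector $\theta\in\R^d$. In images, spatial surveys and social networks, neighbouring labels tend to agree. Such agreement should make $\theta$ easier to estimate, and the question is by how much.

Zhang and Weinberger \cite{ZW} answered this question when the graph is a path, and left more general graphical dependence as an open direction. The zero-field ferromagnetic Ising model is the analogue of their Markov chain on a general graph. On graphs with cycles the posterior of the labels is an Ising model in a random field, and near a phase transition the labels are correlated on many scales at once. A lower bound has to rule out every way of exploiting this structure, including those that use correlations of high order.

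\paragraph{Related work.}
For independent labels and $d\le n$, the worst-case rate is $(d/n)^{1/4}$; see \cite{WZ}. For a chain with flip probability $\delta$ and $d\le\delta n$, it improves to $(\delta d/n)^{1/4}$. This was shown up to a logarithm in \cite{ZW}, by averaging the samples over blocks and taking a principal component, and was sharpened and made adaptive in \cite{KN}. Our estimator generalizes that block construction. Ising labels appear in \cite{LMM}, which studies the optimal limiting variance for a fixed $\theta$ in fixed dimension under interactions of mean-field type. We know of no earlier high-dimensional rate for general graphs, or for a lattice at criticality.

A related problem is studied by Baranwal, Fountoulakis and Jagannath \cite{BFJ}. They classify the nodes of a stochastic block model from Gaussian features that have known means and hidden random signs. Averaging such features cancels the signal. They therefore apply the node-wise Bayes classifier first and place all graph convolutions after it. The noise variance is then governed by the sum of the squared convolution weights, and the required separation falls by a fourth root of the degree. The same sum appears in the analysis of our estimator of an unknown mean. We also prove that their order of operations is nearly optimal for every ferromagnet, and this gives our lower bound. Propagating after prediction goes back to \cite{GBG}, and the value of nonlinear propagation over one hop is studied in \cite{Wei}.

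On trees, linear and optimal reconstruction of a spin are compared in \cite{EKPS,PP}, and our treatment of trees follows these works and \cite{Lyons}. On general graphs we use the correlation inequality of Ding, Song and Sun \cite{DSS}, which was applied along a renormalization flow in \cite{BD}. We also borrow three devices: revealing random labels \cite{Mon}, bounding a posterior covariance by the error of a linear estimator \cite{EM}, and comparing a channel with an erasure channel \cite{PW}. The length scale behind our exponent $7/16$ also governs the planar random field Ising model at the critical temperature \cite{DHX}.

\paragraph{Our contributions.}
\begin{enumerate}
\item We show that for every ferromagnet, the pair correlations of the labels determine the minimax rate at success probability $1/4$, up to the square root of a logarithm. The upper bound is attained by a spectral estimator with one graph convolution.
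\item We obtain the rate up to absolute constants on every tree. On the planar lattice we obtain it up to constants for each temperature and each success probability.
\item We show that for arbitrary node features, the Bayes estimator of the labels improves on a single convolution in the last layer by at most a logarithmic factor in explained variance.
\end{enumerate}
Section~\ref{prelims} sets up the model and the estimator. Section~\ref{results} states the results and outlines the argument, and Appendix~\ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelims}
\subsection{Description of the data model}
A zero-field ferromagnetic Ising model on a finite graph gives a configuration $x\in\{\pm1\}^V$ probability proportional to $\exp(\sum_{uv}J_{uv}x_ux_v)$, where the sum is over edges and $0<J_{uv}<\infty$. We call a random vector $S\in\{\pm1\}^n$ \emph{ferromagnetic} if its law is a marginal of such a model, or a limit of such marginals that has full support. We say that $S$ is \emph{a tree model} if it is itself an Ising model of this kind on a tree with vertex set $[n]$. Put $\Sigma=\E SS^\top$, and let $\lambda$ be the largest eigenvalue of $\Sigma$.

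Let $d\ge2$. We observe the matrix
\[
X=S\theta^\top+Z\in\R^{n\times d},
\]
where $Z$ is independent of $S$ and has independent standard Gaussian entries. The sign of $\theta$ is not identifiable, so we use $\loss(\hat\theta,\theta)=\min\{\norm{\hat\theta-\theta},\norm{\hat\theta+\theta}\}$. For a signal strength $t>0$ and a success probability $\omega\in(0,1)$, the minimax rate is
\[
R_\omega(t)=\inf\big\{r:\ \text{some }\hat\theta(X)\text{ has }\Prob_\theta[\loss(\hat\theta,\theta)\le r]\ge\omega\text{ whenever }\norm\theta=t\big\}.
\]
The estimator may depend on $t$ and on the law of $S$. The worst-case rate is $R^*_\omega=\sup_{t>0}R_\omega(t)$.

\subsection{Architecture of the estimator}
A \emph{graph convolution} is a symmetric $n\times n$ matrix $W$ with nonnegative entries and $0\preceq W\preceq I$. Block averages and even powers of a symmetrically normalized adjacency matrix are examples. Let $\hat\theta_W$ be a leading eigenvector, scaled to length $t$, of
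\[
X^\top WX=\sum_{v\in[n]}X_v\,(WX)_v^\top .
\]
Thus we average locally, where the signs tend to agree, apply an even nonlinearity, and then average globally.

The signal that survives the convolution is $\inner{W,\Sigma}=\tr(W\Sigma)$, and the total noise variance that passes through it is $\norm W_F^2$. We call $W$ \emph{$s$-admissible} if $\norm W_F^2\le s\inner{W,\Sigma}$, and define
\[
\Gamma(s)=\max\{\inner{W,\Sigma}:W\text{ is an $s$-admissible graph convolution}\},\qquad
\Gb(s)=\min\Big\{n,\int_0^s\Gamma(r)\frac{dr}r\Big\}.
\]
Given $\Sigma$, finding $\Gamma(s)$ is a convex program. We will compare both quantities with the explicit expression $\Lambda(s)=\tr\big(s\Sigma^2(I+s\Sigma)^{-1}\big)$.

\section{Results}\label{results}
\subsection{Setting up the baseline}
Our baseline is a statistician who already knows $\theta$ and wants only the labels. This statistician effectively sees $Y=tS+g$ with $g\sim\mathcal N(0,I_n)$, and explains the variance $T(t)=\E\norm{\E[S\mid Y]}^2$. This number bounds the effective sample size for estimating $\theta$.

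\begin{theorem}\label{thm:base}
For every $\omega\in(0,1)$ there is $c_\omega>0$ such that, for every law of $S$ on $\{\pm1\}^n$, every $d\ge2$ and every $t>0$,
\[
R_\omega(t)\ge c_\omega\min\big\{t,\sqrt{d/T(t)}\big\}.
\]
\end{theorem}

The quantity $T(t)$ involves correlations of all orders. The main work is to bound it using $\Sigma$ alone.

\subsection{Improvement through graph convolutions}
\begin{theorem}\label{thm:main}
Let $S$ be ferromagnetic, $d\ge2$ and $t>0$. Below, $C$ is an absolute constant and $c_\omega>0$ depends only on $\omega$.
\begin{enumerate}
\item We have $R_{1/4}(t)\le C\min\{t,\sqrt{d/\Gamma(t^2)}\}$. This bound is attained by $\hat\theta_W$ for a maximizer $W$ in the definition of $\Gamma(t^2)$.
\item For every $\omega\in(0,1)$, we have $R_\omega(t)\ge c_\omega\min\{t,\sqrt{d/\Gb(t^2)}\}$. For a tree model, the same holds with $\Gamma$ in place of $\Gb$.
\item For every $s>0$,
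\[
\tfrac12\Gamma(s)\le\Lambda(s)\le\Gb(s)\le\big(1+\log_+(s\lambda)\big)\Gamma(s).
\]
For $s\ge1$ we have $\Gamma(s)=\Gb(s)=n$. For a tree model, $\Lambda(s)\le\Gamma(s)$.
\end{enumerate}
\end{theorem}

Since $\lambda\le n$, the upper and lower bounds differ by a factor of at most $C\sqrt{1+\log n}$. In terms of the eigenvalues $\lambda_k$ of $\Sigma$, the rate $R_{1/4}(t)$ is
\[
\min\bigg\{t,\ \sqrt d\,\Big(\sum_k\frac{t^2\lambda_k^2}{1+t^2\lambda_k}\Big)^{-1/2}\bigg\}
\]
up to that factor. It is this expression up to absolute constants on trees, and on all graphs when $t^2\lambda\le1$. For a chain with flip probability $\delta\in[1/n,1/2]$, we have $\Gamma(s)\asymp n\min\{1,s/\delta\}$, which agrees with \cite{ZW}.

\begin{corollary}\label{cor:worst}
Let $S$ be ferromagnetic and let $s_*$ be the solution of $s\Gamma(s)=d$. Then
\[
c\sqrt{\frac{s_*}{1+\log d}}\le R^*_{1/4}\le C\sqrt{s_*}.
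\]
If $d\le\norm\Sigma_F^2/\lambda^2$, then $R^*_{1/4}\asymp(d/\norm\Sigma_F^2)^{1/4}$. All constants are absolute.
\end{corollary}

In the last regime, the graph improves on independent labels by the fourth root of $\frac1n\sum_{u,v}\Sigma_{uv}^2$. This number plays the role that the expected degree plays in \cite{BFJ}. At a critical point, the exponent itself can change.

\begin{corollary}\label{cor:planar}
Let $\mu_\beta^\pm$ be the plus and minus Gibbs measures of the nearest-neighbour Ising model on $\mathbb Z^2$ at inverse temperature $\beta$, and let $\beta_c$ be the critical value. Let $S$ be the restriction of $\frac12(\mu_\beta^++\mu_\beta^-)$ to a box with $n=L^2$ sites. Put $b=1$ if $\beta<\beta_c$, $b=1/7$ if $\beta=\beta_c$, and $b=0$ if $\beta>\beta_c$. Then, for every $\omega\in(0,1)$ and with constants depending only on $\beta$ and $\omega$,
\[
R_\omega(t)\asymp\min\Big\{t,\ \max\{1,t^{-b}\}\sqrt{d/n}\Big\}.
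\]
For $2\le d\le n$, the rate $R_\omega^*$ is therefore of order $(d/n)^{1/4}$, $(d/n)^{7/16}$ and $(d/n)^{1/2}$ in the three cases.
\end{corollary}

\subsection{Placement of graph convolutions}\label{placement}
The bound on $T(t)$ does not need Gaussian features. Let $P_+$ and $P_-$ be distributions on any space. Given $S$, draw $Y_v\sim P_{S_v}$ independently. Let $\varphi(Y_v)=\E[S_v\mid Y_v]$ be the node-wise Bayes prediction, and let $\alpha=\E\varphi(Y_v)^2$. The \emph{gain} of an estimator $\hat S$ is the variance it explains, $\gain(\hat S)=n-\E\norm{\hat S-S}^2$.

\begin{theorem}\label{thm:place}
Let $S$ be ferromagnetic, let $0<\alpha<1$, and put $s=\alpha/(1-\alpha)$.
\begin{enumerate}
\item For some graph convolution $W$, the network $\hat S=\frac1{2\alpha}W\varphi(Y)$ has gain at least $\Gamma(s)/2$. Here $\varphi$ is applied to each node separately.
\item Every estimator $\hat S(Y)$ has gain at most $3\Gb(s)$. For a tree model, the gain is at most $6\Gamma(s)$.
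\end{enumerate}
\end{theorem}

Hence no interleaving of nonlinearities and convolutions, of any depth or width, improves on this network by a factor of more than $6(1+\log n)$. The XOR features of \cite{BFJ} are a special case.

Nonnegative correlations alone would not suffice. Let $n=2^k$ and $S_x=(-1)^{\inner{a,x}+a_0}$ for $x\in\mathbb F_2^k$, with $(a,a_0)$ uniform. Then $\Sigma=I$. Let $Y_v$ reveal $S_v$ with probability $\alpha=4(\log n)/n$ and be blank otherwise. Any two of the $2n$ configurations differ in at least $n/2$ places, so $Y$ determines $S$ with probability at least $1-2/n$. The optimal gain is then at least $n-2$, whereas $\Gb(s)=O(\log n)$.

\subsection{Proof sketch}
For the upper bound, we view $X^\top WX$ as the spike $(S^\top WS)\theta\theta^\top$ plus noise. Admissibility controls the noise. Because $W$ has nonnegative entries, the Lebowitz inequality controls the size of the spike.

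For part two of Theorem~\ref{thm:place}, we first replace the features by exact labels on a random set of nodes. We then let this set grow. Revealing $u$ improves the prediction of $S_v$ by the product of two factors: the influence of $u$ on $v$, and their conditional covariance. In a ferromagnet, the first factor lies between $0$ and $\Sigma_{uv}$ whatever has been revealed. The second factors, averaged and rescaled, form a matrix that is itself an admissible graph convolution. So the speed at which the Bayes estimator learns is bounded by what a single convolution achieves. Integrating this speed gives $\Gb$.

Finally, a convexity argument bounds the divergence between two means of length $t$ by $\frac12\norm{\theta-\theta'}^2T(t)$. Fano's inequality turns this into Theorem~\ref{thm:base}, and Theorem~\ref{thm:place} bounds $T(t)$.

\section{Conclusion and future work}
When the labels of a Gaussian mixture form a ferromagnet, pair correlations determine how well its mean can be estimated, and one graph convolution is enough to exploit them. Two limitations remain on general graphs. First, we do not know whether the logarithmic gap in Theorem~\ref{thm:main} can be removed. Second, our general upper bound holds with probability $1/4$, and we do not bound the expected loss. Proposition~\ref{prop:upper} gives probability close to one when $\lambda$ is small compared with $\Gamma(t^2)$. Adapting to unknown couplings and an unknown signal strength is a further open problem.

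\appendix
\section{Proofs}\label{proofs}
\subsection{Assumptions and notation}
Except in the proof of Theorem~\ref{thm:base}, $S$ is ferromagnetic. In particular, $\E S=0$. For matrices, $\norm\cdot$ is the operator norm. Constants $c,C>0$ may change from line to line. We use the following published results.

\begin{fact}\label{fact:ferro}
\begin{enumerate}
\item For $U\subset[n]$, $x\in\{\pm1\}^U$, $u\notin U$ and $v\in[n]$,
\[
0\le\tfrac12\big(\E[S_v\mid S_U=x,S_u=1]-\E[S_v\mid S_U=x,S_u=-1]\big)\le\Sigma_{uv}.
\]
\item For all $i,j,k,l$, we have $\E S_iS_jS_kS_l\le\Sigma_{ij}\Sigma_{kl}+\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}$.
\end{enumerate}
\end{fact}

The lower bound in part one is the FKG inequality \cite{FV}. For the upper bound, write $\E_h$ for the expectation under an external field $h$. The main theorem of \cite{DSS} states that $\E_{f+h}S_v-\E_{f-h}S_v\le\E_hS_v-\E_{-h}S_v$ for every field $f$ and every field $h\ge0$. Let $f$ tend to $x\cdot\infty$ on $U$ and $h$ tend to $\infty$ at $u$, with both zero elsewhere. Part two is the Lebowitz inequality \cite{Leb}. Both parts pass to marginals and to limits with full support.

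\begin{fact}[\cite{Lyons}]\label{fact:lyons}
For independent bond percolation on a finite tree with root $v$,
\[
\Prob[v\leftrightarrow\text{some leaf}]\le2\max_\pi\bigg(\sum_{x,y}\pi_x\pi_y\frac{\Prob[v\leftrightarrow x,\ v\leftrightarrow y]}{\Prob[v\leftrightarrow x]\,\Prob[v\leftrightarrow y]}\bigg)^{-1},
\]
where $\pi$ ranges over probability vectors on the leaves.
\end{fact}

\begin{fact}[\cite{ABF,CHI,FV,MW}]\label{fact:planar}
Consider the measure $\frac12(\mu^+_\beta+\mu^-_\beta)$ on $\mathbb Z^2$. If $\beta<\beta_c$, then $\sum_{v\in\mathbb Z^2}\Sigma_{0v}<\infty$. If $\beta=\beta_c$, then $\Sigma_{uv}\asymp(1+|u-v|)^{-1/4}$. If $\beta>\beta_c$, then $\mu^\pm_\beta$ are ergodic with means $\pm m_\beta\ne0$, and $\Sigma_{uv}\ge m_\beta^2$.
\end{fact}

\subsection{Elementary results}
\begin{lemma}[Properties of $\Gamma$]\label{lem:gamma}
\begin{enumerate}
\item $\Gamma(s)$ is nondecreasing and $\Gamma(s)/s$ is nonincreasing. Hence $\Gamma$ is continuous, $\Gamma\le\Gb$, and for $k\ge1$ we have $\Gamma(ks)\le k\Gamma(s)$ and $\Gb(ks)\le k\Gb(s)$.
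\item $n\min\{1,s\}\le\Gamma(s)\le\min\{n,s\norm\Sigma_F^2\}$.
\item If $s\lambda\le1$, then $\Gamma(s)=s\norm\Sigma_F^2$. If $s\lambda\ge1$, then $\Gamma(s)\ge\lambda$.
\item $\Gb(s)\le(1+\log_+(s\lambda))\Gamma(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\min\{1,s\}I$ is $s$-admissible. For any $s$-admissible $W$, we have $\inner{W,\Sigma}\le\tr\Sigma=n$ and $\inner{W,\Sigma}^2\le s\inner{W,\Sigma}\norm\Sigma_F^2$. This proves part two.

Let $r\le s$. An $r$-admissible convolution is $s$-admissible, and if $W$ is $s$-admissible then $(r/s)W$ is $r$-admissible. This proves part one.

The entries of $\Sigma$ are nonnegative by Fact~\ref{fact:ferro}. For part three, take $W=s\Sigma$ in the first case. In the second, take $W=ww^\top$, where $w$ is a nonnegative leading unit eigenvector of $\Sigma$.

For part four, put $r_0=\min\{s,1/\lambda\}$. The integral of $\Gamma(r)/r$ over $(0,r_0)$ equals $\Gamma(r_0)\le\Gamma(s)$. The integral over $(r_0,s)$ is at most $\Gamma(s)\log(s/r_0)$.
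\end{proof}

\begin{lemma}[Variance reduction]\label{lem:linear}
Let $\tilde Y=S+\xi$, where $\E[\xi\mid S]=0$ and $\E\xi\xi^\top=I/s$. Put $H_s=s\Sigma(I+s\Sigma)^{-1}$.
\begin{enumerate}
\item The best linear predictor of $S$ from $\tilde Y$ is $H_s\tilde Y$. Its error covariance is $H_s/s$, and its gain is $\inner{H_s,\Sigma}=\Lambda(s)$.
\item If $W$ attains $\Gamma(s)$, then $\gain(\frac12W\tilde Y)\ge\Gamma(s)/2$. In particular, $\Lambda(s)\ge\Gamma(s)/2$.
\item A symmetric matrix $W$ with nonnegative entries and $0\preceq W\preceq H_s$ is an $s$-admissible graph convolution.
\end{enumerate}
\end{lemma}
\begin{proof}
Part one is linear regression with $\E S\tilde Y^\top=\Sigma$ and $\E\tilde Y\tilde Y^\top=\Sigma+I/s$. For part two, $W^2\preceq W$ and admissibility give
\[
\gain(\tfrac12W\tilde Y)=\inner{W,\Sigma}-\tfrac14\big(\inner{W^2,\Sigma}+\norm W_F^2/s\big)\ge\tfrac12\inner{W,\Sigma}.
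\]
For part three, note that $H_s\preceq I$ and $H_s\preceq s\Sigma$. Since $W\succeq0$, it follows that $\inner{W,W}\le s\inner{W,\Sigma}$.
\end{proof}

\begin{lemma}[One observation]\label{lem:one}
Let $P_\pm$, $\varphi$ and $\alpha$ be as in Section~\ref{placement}, and put $\nu=\frac12(P_++P_-)$. Let $\sigma\in\{\pm1\}$ have mean $m$, and let $y\sim P_\sigma$. Then $\E[\varphi(y)\mid\sigma]=\alpha\sigma$ and
\[
\Var(\E[\sigma\mid y])\le2\alpha(1-m^2).
\]
If the law of $\varphi$ under $\nu$ is symmetric, the factor $2$ can be dropped.
\end{lemma}
\begin{proof}
We have $dP_\pm=(1\pm\varphi)d\nu$, $\int\varphi\,d\nu=0$ and $\int\varphi^2d\nu=\alpha$. This gives the first claim. For the second, we may assume $|m|<1$. The law of $y$ is $(1+m\varphi)d\nu$, and $\E[\sigma\mid y]-m=(1-m^2)\varphi/(1+m\varphi)$. Therefore
\[
\Var(\E[\sigma\mid y])=(1-m^2)^2\int\frac{\varphi^2}{1+m\varphi}\,d\nu\le\frac{(1-m^2)^2\alpha}{1-|m|}\le2\alpha(1-m^2).
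\]
In the symmetric case, the integral equals $\int\varphi^2(1-m^2\varphi^2)^{-1}d\nu\le\alpha/(1-m^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:base}}
Write $P_\theta$ for the law of $X$. We first compare two means of equal length.

\begin{lemma}\label{lem:kl}
If $\norm\theta=\norm{\theta'}=t$, then $\KL(P_\theta\,\|\,P_{\theta'})\le\frac12\norm{\theta-\theta'}^2\,T(t)$.
\end{lemma}
\begin{proof}
The function $F(h)=\log\E e^{\inner{h,S}}$ is convex on $\R^n$. The density of $P_\theta$ with respect to $P_0$ is $\exp(F(X\theta)-nt^2/2)$. Under $P_\theta$, the vector $X\theta'$ has the law of $\inner{\theta,\theta'}S+tg$. Put $G(x)=\E F(xS+tg)$, which is convex in $x\in\R$. Then
\[
\KL(P_\theta\,\|\,P_{\theta'})=G(t^2)-G(\inner{\theta,\theta'})\le(t^2-\inner{\theta,\theta'})G'(t^2)=\tfrac12\norm{\theta-\theta'}^2G'(t^2).
\]
For $Y=tS+g$, Bayes' rule gives $\nabla F(tY)=\E[S\mid Y]$. Hence $G'(t^2)=\E\inner{\E[S\mid Y],S}=T(t)$.
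\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:base}]
Put $k=d-1$, $\varepsilon=e^{-2/\omega}$ and $\rho=\min\{t/2,\sqrt{k/T(t)}\}$. Let $x_1,\dots,x_N$ be a maximal $\varepsilon\rho$-separated subset of the ball of radius $\rho$ in $\R^k$. Comparing volumes gives $N\ge\varepsilon^{-k}$. Define $\theta_j=((t^2-\norm{x_j}^2)^{1/2},x_j)$ and $\theta_0=(t,0)$.

For distinct $i,j\in[N]$, we have $\norm{\theta_i-\theta_j}\ge\varepsilon\rho$ and $\norm{\theta_i+\theta_j}\ge t$. Thus $\loss(\theta_i,\theta_j)\ge\varepsilon\rho$. Also, $\norm{\theta_j-\theta_0}^2\le2\rho^2$, so Lemma~\ref{lem:kl} gives $\KL(P_{\theta_j}\|P_{\theta_0})\le k$. By Fano's inequality, a uniformly random index $j$ can be identified from $X\sim P_{\theta_j}$ with probability at most
\[
\frac{k+\log2}{k\log(1/\varepsilon)}<\omega .
\]
The loss satisfies the triangle inequality, so an estimate with loss below $\varepsilon\rho/2$ identifies $j$. Hence $R_\omega(t)\ge\varepsilon\rho/2$, and the claim follows from $k\ge d/2$.
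\end{proof}

\subsection{Revealing random labels}
Let $U_p$ contain each node independently with probability $p$, independently of $S$. Define
\[
q(U)=\E\norm{\E[S\mid S_U]}^2,\qquad Q(p)=\E\,q(U_p),\qquad r=\frac p{1-p}.
\]
Thus $Q(p)$ is the optimal gain from observing $(U_p,S_{U_p})$. The vector $\tilde Y$ with entries $\tilde Y_u=S_u\one\{u\in U_p\}/p$ is a function of this observation, and it satisfies the hypothesis of Lemma~\ref{lem:linear} with $s=r$. The next proposition is the central step of the paper.

\begin{proposition}\label{prop:key}
For $0<p<1$, we have $\Lambda(r)\le Q(p)\le\Gb(r)$.
\end{proposition}
\begin{proof}
The lower bound is part one of Lemma~\ref{lem:linear}. For the upper bound, fix $U$ and $u\notin U$. Since $S_u$ takes only two values,
\[
\E[S_v\mid S_U,S_u]=\E[S_v\mid S_U]+b_{uv}\big(S_u-\E[S_u\mid S_U]\big),
\]
where $b_{uv}$ is the half-difference in Fact~\ref{fact:ferro}, evaluated at $x=S_U$. Thus $0\le b_{uv}\le\Sigma_{uv}$ and
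\[
\Cov(S_u,S_v\mid S_U)=b_{uv}\Var(S_u\mid S_U)\ge0.
\]
Put $M_U=\E\Cov(S\mid S_U)$. Its rows indexed by $U$ vanish, so all its entries are nonnegative. By the orthogonality of martingale increments,
\[
q(U\cup\{u\})-q(U)=\sum_v\E\big[b_{uv}^2\Var(S_u\mid S_U)\big]\le\sum_v\Sigma_{uv}(M_U)_{uv}.
\]
Let $M(p)=\E M_{U_p}$. Differentiating the polynomial $Q$ gives
\begin{equation}\label{eq:russo}
Q'(p)=\frac1{1-p}\,\E\sum_{u\notin U_p}\big(q(U_p\cup\{u\})-q(U_p)\big)\le\frac{\inner{M(p),\Sigma}}{1-p}.
\end{equation}

The matrix $M(p)$ is the error covariance of the Bayes estimator of $S$ from $(U_p,S_{U_p})$. In the semidefinite order, it is at most the error covariance of any other estimator, and in particular that of $H_r\tilde Y$. So $0\preceq rM(p)\preceq H_r$. By part three of Lemma~\ref{lem:linear}, $rM(p)$ is an $r$-admissible graph convolution. Consequently, $\inner{M(p),\Sigma}\le\Gamma(r)/r$.

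Since $dp/dr=(1-p)^2$, inequality \eqref{eq:russo} yields $dQ/dr\le\Gamma(r)/r$. We integrate from $Q(0)=\norm{\E S}^2=0$ and use $Q\le n$.
\end{proof}

On a tree, the classical comparison with percolation removes the integral.

\begin{proposition}\label{prop:tree}
For a tree model and $0<p<1$, we have $Q(p)\le2\Lambda(r)\le2\Gamma(r)$.
\end{proposition}
\begin{proof}
Put $\rho_e=\tanh J_e$. Then $\Sigma_{uw}$ is the product of the $\rho_e$ along the path from $u$ to $w$. The off-diagonal entries of $\Sigma^{-1}$ are $-\rho_e/(1-\rho_e^2)$ on edges and zero elsewhere. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $H_r=r(\Sigma^{-1}+rI)^{-1}$ is an $r$-admissible graph convolution, and $\Lambda(r)\le\Gamma(r)$.

Now root the tree at a node $v$. Let $O_u$ denote the observations in the subtree of $u$, and put $x_u=\E\big[\E[S_u\mid O_u]^2\big]$. Given $S_u$, the observation at $u$ and the $O_w$ for the children $w$ of $u$ are independent. Viewed as observations of $S_u$, they are symmetric in the sense of Lemma~\ref{lem:one}. Their parameters $\alpha$ are $p$ and $\rho_{uw}^2x_w$, because $\E[S_u\mid O_w]=\rho_{uw}\E[S_w\mid O_w]$. By that lemma, each of them multiplies the expected posterior variance of $S_u$ by at least $1-\alpha$. Thus
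\[
1-x_u\ge(1-p)\prod_w(1-\rho_{uw}^2x_w).
\]
Attach a new leaf $u'$ to each node $u$. Keep each new edge with probability $p$ and each old edge $e$ with probability $\rho_e^2$. The probabilities that $u$ is connected to a leaf of its subtree satisfy the same recursion with equality. By induction, $x_v\le\Prob[v\leftrightarrow\text{some leaf}]$.

For leaves $u'\ne w'$, the ratio in Fact~\ref{fact:lyons} equals $\Sigma_{uw}/(\Sigma_{vu}\Sigma_{vw})$. For $u'=w'$, it equals $1/(p\Sigma_{vu}^2)$. The sum in that fact is therefore $\E A_\pi^2$, where $A_\pi=\sum_u\pi_{u'}\tilde Y_u/\Sigma_{vu}$. Since $\E A_\pi S_v=1$, the best multiple of $A_\pi$ explains the variance $1/\E A_\pi^2$ of $S_v$. So $x_v$ is at most twice the variance explained by the best linear predictor of $S_v$. Summing over $v$ gives $Q(p)\le2\Lambda(r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:place}}
\begin{proof}
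By Lemma~\ref{lem:one} and conditional independence, $\varphi(Y)/\alpha=S+\xi$ with $\E[\xi\mid S]=0$ and $\E\xi\xi^\top=(1/\alpha-1)I=I/s$. Part one now follows from Lemma~\ref{lem:linear}.

For part two, suppose first that $\alpha>1/4$. Then $s>1/3$, so every gain is at most $n\le3\Gamma(s)$. We may therefore assume that $\alpha\le1/4$, and we put $p=2\alpha$.

One node at a time, replace $Y_u$ by an observation that reveals $S_u$ with probability $p$ and is blank otherwise. We claim that the optimal gain does not decrease. Let $\mathcal F$ be generated by the current observations at the other nodes, and let $m=\E[S_u\mid\mathcal F]$. Write $\E[S\mid\mathcal F,S_u]=\E[S\mid\mathcal F]+(S_u-m)z$ for an $\mathcal F$-measurable vector $z$. Either version $O$ of the observation at $u$ is independent of $(S,\mathcal F)$ given $S_u$. Hence
\[
\E\norm{\E[S\mid\mathcal F,O]}^2=\E\norm{\E[S\mid\mathcal F]}^2+\E\Big[\norm z^2\Var\big(\E[S_u\mid\mathcal F,O]\,\big|\,\mathcal F\big)\Big].
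\]
For $O=Y_u$, the conditional variance is at most $2\alpha(1-m^2)$ by Lemma~\ref{lem:one}. For the replacement, it equals $p(1-m^2)$. This proves the claim.

The gain of every estimator is thus at most $Q(2\alpha)$. Since $2\alpha/(1-2\alpha)\le3s$, Proposition~\ref{prop:key} and Lemma~\ref{lem:gamma} bound this by $3\Gb(s)$. For a tree model, Proposition~\ref{prop:tree} bounds it by $6\Gamma(s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} part one}
\begin{proposition}\label{prop:upper}
Let $W$ be a $t^2$-admissible graph convolution with $\tau=\inner{W,\Sigma}>0$, and put $a=S^\top WS$. For $\norm\theta=t$ and $\eta\in(0,1)$, we have
\[
\loss(\hat\theta_W,\theta)\le\frac C\eta\min\big\{t,\sqrt{d/\tau}\big\}
\]
with probability at least $\Prob[a\ge\tau/20]-\eta$. Moreover, $\Prob[a\ge\tau/20]\ge\max\{0.3,\ 1-3\lambda/\tau\}$.
\end{proposition}
\begin{proof}
Let $B=\Sigma^{1/2}W\Sigma^{1/2}$, so that $\E a=\tr B=\tau$ and $\norm B\le\min\{\tau,\lambda\}$. The entries of $W$ are nonnegative, so part two of Fact~\ref{fact:ferro} gives
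\[
\E a^2\le\tau^2+2\tr B^2\le\tau^2+2\tau\min\{\tau,\lambda\}.
\]
The Paley--Zygmund inequality now gives $\Prob[a\ge\tau/20]\ge0.95^2/3>0.3$. Chebyshev's inequality gives $\Prob[a<\tau/20]\le3\lambda/\tau$.

The loss never exceeds $\sqrt2\,t$, so we may assume that $t^2\tau\ge d$. With $h=Z^\top WS$, write
\[
X^\top WX-(\tr W)I=a\,\theta\theta^\top+E,\qquad E=\theta h^\top+h\theta^\top+\big(Z^\top WZ-(\tr W)I\big).
\]
We have $\E\norm h^2=d\inner{W^2,\Sigma}\le d\tau$. For a fixed unit vector $x\in\R^d$, the vector $Zx$ is standard Gaussian. By Bernstein's inequality, $|(Zx)^\top W(Zx)-\tr W|\le C(\norm W_F\sqrt y+\norm Wy)$ with probability at least $1-2e^{-y}$. A union bound over a $\frac14$-net of size $9^d$ \cite[Section 4.4]{Ver} yields
\[
\E\norm{Z^\top WZ-(\tr W)I}\le C(\sqrt d\,\norm W_F+d).
\]
Since $\norm W_F\le t\sqrt\tau$ and $d\le t\sqrt{d\tau}$, we conclude that $\E\norm E\le Ct\sqrt{d\tau}$.

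Let $w=\theta/t$ and $\hat w=\hat\theta_W/t$, and let $\psi\in[0,\pi/2]$ be the angle between the lines they span. Because $\hat w$ maximizes the quadratic form of $a\theta\theta^\top+E$,
\[
at^2\sin^2\psi\le\inner{E,\hat w\hat w^\top-ww^\top}\le2\norm E\sin\psi .
\]
Therefore $\loss(\hat\theta_W,\theta)\le\sqrt2\,t\sin\psi\le2\sqrt2\,\norm E/(at)$ whenever $a>0$. Markov's inequality for $\norm E$ completes the proof.
\end{proof}

Part one of the theorem follows by taking $\tau=\Gamma(t^2)$ and $\eta=0.05$.

\subsection{Proof of Theorem \ref{thm:main} parts two and three}
\begin{proof}
Apply Theorem~\ref{thm:place} with $P_\pm=\mathcal N(\pm t,1)$, for which the optimal gain is $T(t)$. The mutual information between $S_v$ and $Y_v$ is at most $t^2/2$. By Pinsker's inequality, it is at least $\alpha/2$. Hence $\alpha\le t^2$.

If $t^2\le1/4$, then $\alpha/(1-\alpha)\le4t^2/3$, and so $T(t)\le4\Gb(t^2)$. If $t^2>1/4$, then $T(t)\le n\le4\Gamma(t^2)\le4\Gb(t^2)$. For a tree model, the same steps give $T(t)\le8\Gamma(t^2)$. Theorem~\ref{thm:base} now proves part two.

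Part three collects Lemmas~\ref{lem:gamma} and~\ref{lem:linear} and Propositions~\ref{prop:key} and~\ref{prop:tree}, the latter two with $p=s/(1+s)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:worst}}
\begin{proof}
The function $s\Gamma(s)$ increases continuously from $0$ to $\infty$, so $s_*$ is well defined. For every $t$, we have $\min\{t,\sqrt{d/\Gamma(t^2)}\}\le\sqrt{s_*}$. This gives the upper bound.

At $t^2=s_*$, Theorem~\ref{thm:main} gives $R_{1/4}(t)\ge c\sqrt{s_*/(1+\log_+(s_*\lambda))}$. If $s_*\lambda\ge1$, then Lemma~\ref{lem:gamma} shows that $s_*\lambda\le s_*\Gamma(s_*)=d$. This gives the lower bound.

Finally, if $d\le\norm\Sigma_F^2/\lambda^2$, then $s_*=\sqrt d/\norm\Sigma_F\le1/\lambda$ by the same lemma, and the logarithm vanishes.
\end{proof}

\subsection{Proof of Corollary \ref{cor:planar}}
\begin{proof}
Put $s=t^2$ and $f(s)=n\min\{1,s\}^b$. The claimed rate is $\min\{t,\sqrt{d/f(s)}\}$. We use Fact~\ref{fact:planar} throughout.

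\emph{Lower bound.} It suffices to show that $\Gb(s)\le Cf(s)$. This is immediate if $s\ge1$ or $\beta>\beta_c$. If $\beta<\beta_c$, it follows from $\Gamma(r)\le r\norm\Sigma_F^2\le Crn$.

Let $\beta=\beta_c$ and $r\le1$, and let $W$ attain $\tau=\Gamma(r)$. Split the pairs of sites according to whether their distance exceeds $\ell\ge1$. We use the Cauchy--Schwarz inequality for the near pairs, and the nonnegativity of the entries of $W$ for the far pairs:
\[
\tau\le\norm W_F\Big(\sum_{|u-v|\le\ell}\Sigma_{uv}^2\Big)^{1/2}+C\ell^{-1/4}\,\one^\top W\one\le C\sqrt{r\tau n\ell^{3/2}}+Cn\ell^{-1/4}.
\]
Thus $\tau\le Cn(r\ell^{3/2}+\ell^{-1/4})$. The choice $\ell=r^{-4/7}$ gives $\Gamma(r)\le Cnr^{1/7}$, and integration gives $\Gb(s)\le Cns^{1/7}$.

\emph{Upper bound.} Put $\eta=(1-\omega)/2$, and let $K$ be a large constant depending on $\beta$ and $\omega$. If $sf(s)<K$, then $t\le\sqrt{Kd/f(s)}$, and the trivial bound $\sqrt2\,t$ on the loss suffices. So assume that $sf(s)\ge K$. By Proposition~\ref{prop:upper}, it is enough to find an $s$-admissible convolution with $\tau\ge cf(s)$ and $\Prob[a<\tau/20]\le\eta$.

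If $s\ge1$ or $\beta<\beta_c$, take $W=\min\{1,s\}I$. Then $a=\tau=f(s)$.

If $s<1$ and $\beta=\beta_c$, put $\ell=\lfloor s^{-4/7}\rfloor$. The assumption $ns^{8/7}\ge K$ gives $\ell\le L/\sqrt K$. Place $N=\lfloor L/\ell\rfloor^2$ disjoint $\ell\times\ell$ blocks in the box, and let $\Pi$ be the orthogonal projection onto the span of their indicators. Then $\norm\Pi_F^2=N$ and $\inner{\Pi,\Sigma}\ge cN\ell^{7/4}$. Since $s\ell^{7/4}\ge2^{-7/4}$, the convolution $W=c_0\Pi$ is $s$-admissible for a small absolute constant $c_0$. It has $\tau\ge cn\ell^{-1/4}\ge cf(s)$. Bounding $\lambda$ by the largest row sum of $\Sigma$ gives $\lambda\le CnL^{-1/4}$. Hence $3\lambda/\tau\le CK^{-1/8}\le\eta$ for large $K$.

If $s<1$ and $\beta>\beta_c$, take $W=\one\one^\top/n$. Then $\tau\ge m_\beta^2n$, and $W$ is $s$-admissible once $K\ge m_\beta^{-2}$. By the ergodic theorem, the bounded variable $a/n$ converges to $m_\beta^2$ in probability as $L\to\infty$. Thus $a/\tau\to1$ in probability. Since $n\ge K$, a large $K$ gives $\Prob[a<\tau/20]\le\eta$.

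Finally, for $d\le n$, the function $\min\{t,\sqrt{d/f(t^2)}\}$ has maximum $(d/n)^{1/(2+2b)}$. The exponent is $1/4$, $7/16$ and $1/2$ for $b=1$, $1/7$ and $0$, respectively.
\end{proof}

\end{document}
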